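\documentclass[twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}[1]{\mathsf{E}\left[#1\right]}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\PA}{\mathcal{P}_A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\Large\bfseries On the Finiteness and Achievability of the Capacity\\
of Continuous Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fahs and Abou-Faycal proved that the channel $Y=f(X)+N$ has a finite
capacity, attained by some input, under the following conditions: $f$
is continuous and $|f|$ grows monotonically to infinity with $|x|$; the
cost, whose average is constrained, is lower semi-continuous,
non-decreasing and grows faster than $\ln|f|$; and the noise has a
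bounded continuous density with a finite super-logarithmic moment.

We give a short proof. It consists of one identity for the output
entropy and three applications of Fatou's lemma, and it needs no
theorem on the convergence of entropies. The optimal input is unique
exactly when no other feasible input has the same output law.
Injectivity of the output law over the whole feasible set is sufficient
for uniqueness, but an example shows that it is not necessary.

With the same conditions on $f$ and the cost, and a budget above the
minimum cost, the method also determines all the noise laws for which
the capacity is finite, and shows that it is then attained.
\end{abstract}

\section{Introduction}

The capacity of a continuous channel is a supremum over an
infinite-dimensional set of input laws. Before looking for an optimal
input, one has to know that this supremum is finite and attained. For
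additive noise channels, Fahs and Abou-Faycal~\cite[Thm.~2]{FA} showed
that a super-logarithmic input cost and a super-logarithmic noise
moment suffice, given the regularity conditions recalled in
Section~\ref{sc:main}. Neither the input nor the noise needs to have a
moment of positive order.

The usual approach to such results is to prove that mutual information
is continuous on a compact set of inputs, as in Smith~\cite{Smith} and
in the general framework of Fozunbal et al.~\cite{FMS}. Most of the
effort then goes into the convergence of differential entropies:
\begin{itemize}
\item The proof in~\cite{FA}, the only one that we know in this
  generality, rests on four auxiliary theorems. One of them is a new
  convergence criterion, proved by rescaling the densities and bounding
  the tails of their entropy integrals uniformly. To apply it, a
  super-logarithmic moment of the output is constructed from the cost,
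  an inverse of $f$ and the noise moment.
\item Other criteria are due to Godavarti and Hero~\cite{GH}, Piera and
  Parada~\cite{PP} and Ghourchian et al.~\cite{GGA}. They were recently
  unified by Godavarti~\cite{God} through Vitali's theorem. Their
  hypotheses include a moment of positive order, a bounded density
  ratio, or uniform integrability and tightness of the entropy
  integrands. The first two are not available here, and the last would
  have to be proved.
\end{itemize}

Can this work be avoided? We show that it can. For one fixed density
$q=e^{-w}$, with $w$ of logarithmic growth, the output entropy is
\[
  h(Y)=\E{w(Y)}-D(p_Y\|q).
\]
This bounds the capacity at once. To attain it, we only need to know
that each term behaves favorably in the limit of a maximizing sequence:
\begin{itemize}
\item[1-] The moment $\E{w(Y)}$ cannot drop, because $w(Y)$ is at most
  an arbitrarily small multiple of the cost plus an integrable variable
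  that does not depend on the input.
\item[2-] The divergence cannot jump up, because it is the integral of
  a non-negative function.
\end{itemize}
Both statements follow from Fatou's lemma, as does the feasibility of
the limit. There is no tail estimate, no inversion of $f$, and no
output moment other than the logarithmic one.

The ingredients are classical. The identity above underlies the
standard maximum entropy bounds~\cite{CT}, and it is used
in~\cite[App.~A]{Rioul} to show that entropies exist. Combining it with
the lower semi-continuity of divergence is a well-known route to the
upper semi-continuity of entropy. The use of a vanishing multiple of
the cost follows the argument, associated with Wehrl~\cite{Wehrl}, for
the continuity of quantum entropy at bounded energy. Comparison with a
Cauchy density and the subadditivity of $\ln(1+|t|)$ both appear
in~\cite{FA}. Our contribution is to arrange these so that they replace
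the auxiliary theorems of~\cite{FA}.

One clause of the original statement needs care. It says that the
optimal input is unique if and only if the output density is injective
in the input law. We prove this with injectivity understood \emph{at
the optimal input}. If it is understood over the whole feasible set, we
prove the ``if'' part and show that the ``only if'' part is false.

Section~\ref{sc:entropy} contains the entropy identity. The model and
the theorem are given in Section~\ref{sc:main}, and the proof in
Section~\ref{sc:proof}. Section~\ref{sc:ext}, on which that proof does
not depend, treats arbitrary noise. We conclude in
Section~\ref{sc:conc}.

\section{An identity for differential entropies}
\label{sc:entropy}

Define
\[
  w(t)=2\ln(1+2|t|),\qquad q(t)=e^{-w(t)}=\frac{1}{(1+2|t|)^2}.
\]
Then $q$ is a Probability Density Function (PDF) on $\Reals$. Since
$1+2|s+t|\le(1+2|s|)(1+2|t|)$,
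\begin{equation}
  0\le w(s+t)\le w(s)+w(t).
  \label{eq:sub}
\end{equation}
For PDFs $p$ and $r$ with $r>0$, we write the divergence as
\begin{equation}
  D(p\|r)=\int\Big(p\ln\frac{p}{r}-p+r\Big)\,dy,
  \label{eq:D}
\end{equation}
with $0\ln0=0$. The integrand is non-negative because $t\ln t-t+1\ge0$
for $t\ge0$.

\begin{lemma}
\label{lm:id}
If $T$ has a PDF $p$ bounded by some $M<\infty$ and $\E{w(T)}<\infty$,
then $p\ln p$ is integrable and
\begin{equation}
  h(T)=\E{w(T)}-D(p\|q).
  \label{eq:id}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The integrand of $D(p\|q)$ is $p\ln p+pw-p+q$. It lies between $0$ and
the integrable function $p\ln M+pw+q$, so it is integrable. Hence so is
$p\ln p$, and integrating term by term gives~(\ref{eq:id}).
\end{IEEEproof}

\section{Conditions for a finite and achievable capacity}
\label{sc:main}

We study the real memoryless channel
\begin{equation}
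  Y=f(X)+N,
  \label{eq:ch}
\end{equation}
where $N$ is independent of $X$ and has PDF $p_N$. Given a cost
$\Cost:[0,\infty)\to\Reals$ and a budget $A$, let $\PA$ be the set of
laws $F$ on $\Reals$ with $\int\Cost(|x|)\,dF(x)\le A$. We call these
laws, and the inputs that have them, \emph{feasible}. An input of law
$F$ produces the output PDF
\[
  p(y;F)=\E{p_N(y-f(X))}
\]
and the mutual information
\[
  I(F)=\E{\ln\frac{p_N(N)}{p(Y;F)}}.
\]
The capacity is $C=\sup_{F\in\PA}I(F)$. It is \emph{achievable} if the
supremum is attained.

\subsection*{Sufficient conditions}

The conditions and their labels are those of~\cite{FA}. The notation
$u=\omega(v)$ means that, for each $\kappa>0$, $u\ge\kappa v$ outside a
bounded set.
\begin{itemize}
\item \underline{On the cost:}
  \begin{itemize}
  \item[A1-] $\Cost$ is lower semi-continuous.
  \item[A2-] $\Cost$ is non-decreasing.
  \item[A3-] $\Cost(|x|)=\omega(\ln|f(x)|)$.
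  \end{itemize}
\item \underline{On the input map:}
  \begin{itemize}
  \item[A4-] $f$ is continuous.
  \item[A5-] $|f(x)|$ is non-decreasing in $|x|$ and tends to infinity
    with $|x|$.
  \end{itemize}
\item \underline{On the noise:}
  \begin{itemize}
  \item[A6-] $p_N$ is continuous.
  \item[A7-] $p_N$ is bounded.
  \item[A8-] $\E{\Cost_N(|N|)}<\infty$ for some non-decreasing
    $\Cost_N:[0,\infty)\to\Reals$ with $\Cost_N(t)=\omega(\ln t)$.
  \end{itemize}
\end{itemize}
We also assume that $\PA$ is non-empty, as is implicit in~\cite{FA}.
By A2 this means $A\ge\Cost(0)$.

\begin{theorem}
\label{th:main}
Assume A1--A8 and $A\ge\Cost(0)$.
\begin{enumerate}
\item The capacity of~(\ref{eq:ch}) is finite, and it is achieved by
  some $F^*\in\PA$.
\item The maximizers are exactly the $F\in\PA$ with
  $p(\cdot;F)=p(\cdot;F^*)$. Thus $F^*$ is the unique maximizer if and
  only if $F\mapsto p(\cdot;F)$ is injective at $F^*$, that is, no
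  other feasible law has the same output PDF.
\item The map $F\mapsto p(\cdot;F)$ is injective on all of $\PA$ if and
  only if $I$ is strictly concave on $\PA$. In that case $F^*$ is
  unique.
\end{enumerate}
\end{theorem}

Before turning to the proof, we show that the last implication cannot
be reversed.

\begin{example}
Let $N$ be standard Gaussian, let $A>0$, and take
\[
  f(x)=\sgn(x)\,(|x|-1)^+,\qquad \Cost(|x|)=f(x)^2.
\]
Conditions A1--A8 hold. The point masses at $0$ and $1$ are feasible
and give the same output, so injectivity on $\PA$ fails.

The constraint reads $\E{f(X)^2}\le A$, so $\E{Y^2}\le1+A$. The
Gaussian law is the unique entropy maximizer under a second moment
bound~\cite{CT}. Hence $I(F)\le\frac12\ln(1+A)$, with equality if and
only if $Y\sim\mathcal{N}(0,1+A)$. Dividing characteristic functions,
we see that this is equivalent to $U=f(X)\sim\mathcal{N}(0,A)$. In that
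case $U\neq0$ almost surely, which forces $X=U+\sgn(U)$. This input is
feasible, so there is exactly one optimal input law.
\end{example}

\section{Proof of the Theorem}
\label{sc:proof}

Besides Fatou's lemma and bounded convergence, we use one textbook
fact, due to Helly and Skorokhod~\cite[Thms.~25.10 and~25.6]{Bill}:
\emph{every tight sequence of laws on $\Reals$ has a subsequence whose
terms are the laws of random variables $X_m$ that converge almost
surely to a real random variable $X$.}

\subsection*{Finiteness}

Put $c(x)=\Cost(|x|)-\Cost(0)$ and $a=A-\Cost(0)$, so that $X$ is
feasible when $\E{c(X)}\le a$. The function $c$ is lower
semi-continuous and non-negative (A1, A2), and it tends to infinity
with $|x|$ (A3, A5).

Note that $w(t)\le4\ln|t|$ for $|t|\ge3$. Given $\eps>0$, A3 and A5
therefore yield $w(f(x))\le\eps\,\Cost(|x|)$ outside a bounded set. On
that set $w\circ f$ is bounded (A4). Hence there is a constant $K_\eps$
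such that
\begin{equation}
  w(f(x))\le\eps\,c(x)+K_\eps\qquad\text{for all }x.
  \label{eq:eps}
\end{equation}
Likewise, A8 shows that $w(t)-\Cost_N(|t|)$ is bounded above, so
$\E{w(N)}<\infty$. The variable $B_\eps=K_\eps+w(N)$ is thus
integrable, and~(\ref{eq:sub}) gives
\begin{equation}
  w(Y)\le\eps\,c(X)+B_\eps.
  \label{eq:key}
\end{equation}

Let $X$ be feasible, with law $F$. By~(\ref{eq:key}), $\E{w(Y)}$ is
finite, and by A7, $p(\cdot;F)\le\sup p_N<\infty$. So Lemma~\ref{lm:id}
applies to both $Y$ and $N$, and
\begin{align}
  I(F)&=h(Y)-h(N)\nonumber\\
      &=\E{w(Y)}-D\big(p(\cdot;F)\,\|\,q\big)-h(N),
  \label{eq:I}
\end{align}
with all terms finite. Taking $\eps=1$ in~(\ref{eq:key}), we get
\[
  C\le a+\E{B_1}-h(N)<\infty.
\]

\subsection*{Achievability}

Choose $F_m\in\PA$ with $I(F_m)\to C$. Since $c$ tends to infinity,
Markov's inequality shows that $\{F_m\}$ is tight. Passing to a
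subsequence, take $X_m\sim F_m$ with $X_m\to X$ almost surely, and take
$N$ independent of all these variables. Let $F^*$ be the law of $X$.
By A4,
\[
  Y_m=f(X_m)+N\;\longrightarrow\;Y=f(X)+N
\]
almost surely. We now apply Fatou's lemma three times.

\subsubsection*{(a) The cost}
As $c$ is lower semi-continuous and non-negative,
\[
  \E{c(X)}\le\E{\liminf_m c(X_m)}\le\liminf_m\E{c(X_m)}\le a.
\]
Thus $F^*\in\PA$.

\subsubsection*{(b) The moment}
The variables $\eps\,c(X_m)+B_\eps-w(Y_m)$ are non-negative
by~(\ref{eq:key}). Since $c\ge0$, their lower limit is at least
$B_\eps-w(Y)$. Hence
\[
  \E{B_\eps-w(Y)}\le\eps a+\E{B_\eps}-\limsup_m\E{w(Y_m)}.
\]
Canceling $\E{B_\eps}$ and then letting $\eps\to0$ gives
\[
  \limsup_m\E{w(Y_m)}\le\E{w(Y)}.
\]

\subsubsection*{(c) The divergence}
By A4, A6, A7 and bounded convergence,
$p(y;F_m)=\E{p_N(y-f(X_m))}$ tends to $p(y;F^*)$ for every $y$. The
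non-negative integrands in~(\ref{eq:D}) then converge point-wise, so
\[
  D\big(p(\cdot;F^*)\,\|\,q\big)\le
  \liminf_m D\big(p(\cdot;F_m)\,\|\,q\big).
\]

Inserting (b) and (c) in~(\ref{eq:I}) yields
$I(F^*)\ge\lim_m I(F_m)=C$. Together with (a), this proves part~1.

\subsection*{Uniqueness}

Let $F_0,F_1\in\PA$ and $0<\lambda<1$. The mixture
$F_\lambda=(1-\lambda)F_0+\lambda F_1$ is feasible, and its output PDF
is the corresponding mixture of output PDFs. Since $I=h(Y)-h(N)$ and
$-t\ln t$ is strictly concave,
\[
  I(F_\lambda)\ge(1-\lambda)I(F_0)+\lambda I(F_1),
\]
with equality if and only if $p(\cdot;F_0)=p(\cdot;F_1)$ almost
everywhere. By bounded convergence these PDFs are continuous, so they
then agree everywhere. This is the equivalence in part~3.

If $F_0$ and $F_1$ are both optimal, equality must hold, so they have
the same output PDF. Conversely, a feasible law with the same output
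PDF as $F^*$ has the same $h(Y)$, and is therefore optimal. This proves
part~2 and the last assertion of part~3.\hfill$\blacksquare$

\section{Extensions}
\label{sc:ext}

In~\cite[Sec.~V]{FA}, condition A6 is relaxed to piece-wise continuity.
If the reference density is adapted to the noise, the argument above
allows all of A6--A8 to be replaced by one condition, which is also
necessary when $A>\Cost(0)$.

Let $N$ have an arbitrary law. Mutual information is then defined by
$I(F)=\int D(P_{f(x)+N}\|P_Y)\,dF(x)$, where $D$ is the usual
divergence between laws. Let
\[
  r(y)=\E{q(y-N)}.
\]
This is a continuous and strictly positive PDF. Our condition is
\begin{itemize}
\item[A$^\star$-] $N$ has a PDF $p_N$, and $D(p_N\|r)<\infty$.
\end{itemize}

\begin{theorem}
\label{th:ext}
Assume A1--A5 and $A\ge\Cost(0)$.
\begin{enumerate}
\item Under A$^\star$, all the conclusions of Theorem~\ref{th:main}
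  hold, with PDFs identified when they agree almost everywhere.
\item If $A>\Cost(0)$ and the capacity is finite, then A$^\star$ holds.
\end{enumerate}
\end{theorem}

By~(\ref{eq:sub}), $r\ge\E{q(N)}\,q$. So A$^\star$ holds whenever
$D(p_N\|q)<\infty$, and by Lemma~\ref{lm:id} it holds for every bounded
PDF with a finite logarithmic moment. It also covers some noises that
have no such moment.

\begin{example}
Let $p_N(t)=1/(t\ln^2t)$ for $t>e$, and $p_N(t)=0$ otherwise. Both
$\E{\ln N}$ and $h(N)$ are infinite. However, $q\ge1/9$ on $[-1,1]$, so
$r(t)\ge p_N(t+1)/9$ for $t>e$. The ratio $p_N/r$ is therefore bounded,
and A$^\star$ holds.
\end{example}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ext}]

\subsubsection*{Sufficiency}
By~(\ref{eq:sub}), $r(y+u)\ge r(y)e^{-w(u)}$ for all $y$ and $u$. For a
feasible input, put $G=\ln r(N)-\ln r(Y)$. Using~(\ref{eq:eps}), which
did not involve the noise, we get
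\begin{equation}
  |G|\le w(f(X))\le\eps\,c(X)+K_\eps.
  \label{eq:G}
\end{equation}
Almost surely,
\[
  \ln\frac{p_N(N)}{p(Y;F)}+\ln\frac{p(Y;F)}{r(Y)}
  =\ln\frac{p_N(N)}{r(N)}+G.
\]
Each of the three logarithms is a log-likelihood ratio evaluated under
its numerator law, so its negative part is integrable. The right side
is integrable by A$^\star$ and~(\ref{eq:G}). Taking expectations gives
\begin{equation}
  I(F)=\E{G}-D\big(p(\cdot;F)\,\|\,r\big)+D(p_N\|r),
  \label{eq:I2}
\end{equation}
with all terms finite. This is an instance of Tops\o e's
identity~\cite{Top}. It gives $C\le a+K_1+D(p_N\|r)<\infty$.

Now repeat the achievability argument with~(\ref{eq:I2}) in place
of~(\ref{eq:I}). Step (a) is unchanged. Since $\ln r$ is continuous,
step (b) applies with $G$ and $K_\eps$ in place of $w(Y)$ and $B_\eps$.
For step (c), continuity of translations in $L^1$ and bounded
convergence give
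\begin{multline*}
  \|p(\cdot;F_m)-p(\cdot;F^*)\|_1\\
  \le\E{\|p_N(\cdot-f(X_m))-p_N(\cdot-f(X))\|_1}\to0.
\end{multline*}
Along a further subsequence the output PDFs converge almost everywhere,
and Fatou's lemma applies to~(\ref{eq:D}) as before.

Finally, $\E{G}$ is affine in $F$, and $D(p\|r)$ is strictly convex in
$p$ where it is finite. Moreover, $I(F)$ depends only on the output
PDF, because $\E{G}$ does. To see the latter, truncate $\ln r$ to
$\ell_k=\max\{\ln r,-k\}$, which is bounded. Then
$|\ell_k(N)-\ell_k(Y)|\le|G|$, and dominated convergence gives
$\E{G}=\lim_k\big(\E{\ell_k(N)}-\E{\ell_k(Y)}\big)$. The uniqueness
argument therefore carries over.

\subsubsection*{Necessity}
By A4 and A5, there is a compact interval $J$ such that $f(J)$ contains
an interval $V$ of length one. Let $U$ be uniform on $V$, and put
$X'=\min\{x\in J:f(x)=U\}$. This is a measurable function of $U$, and
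$f(X')=U$. Its cost is bounded, by A2. Since $a>0$, the input that uses
$X'$ with a small probability $\lambda>0$, and $0$ otherwise, is
feasible. Concavity of mutual information in the input law gives
\[
  C\ge\lambda\,I(U;U+N)=\lambda\int_V D(P_{u+N}\|P_{U+N})\,du.
\]
Thus $D(P_N\|P_{U-u+N})<\infty$ for some $u\in V$.

The PDF of $U-u$ is at most $1$ and vanishes outside $[-1,1]$, so it is
at most $9q$. Hence $U-u+N$ has a PDF $s\le9r$. Finiteness of the
divergence implies that $N$ has a PDF, and
$D(p_N\|r)\le D(p_N\|s)+\ln9<\infty$.
\end{IEEEproof}

\section{Conclusion}
\label{sc:conc}

Under conditions A1--A8, the finiteness and achievability of the
capacity follow from one decomposition of the output entropy and
Fatou's lemma. The super-logarithmic growth of the cost makes the
logarithmic moment of the output an arbitrarily small multiple of the
cost, up to a fixed integrable term. The optimal output law is unique,
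and the optimal inputs are precisely the feasible inputs that produce
it. If only A1--A5 are assumed and the budget exceeds the minimum cost,
the capacity is finite exactly when the noise satisfies A$^\star$, and
it is then achievable.

\end{document}
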